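# The Complexity of Asynchronous HyperLTL on a Single Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) compares traces along a trajectory, which decides at every step which of them advance. Regaud and Zimmermann showed that its model-checking problem is equivalent to truth in second-order arithmetic, using a system with uncountably many traces. We ask how much of this hardness remains when the model is one fixed trace $\sigma$.

For traces with bounded stuttering, we give a complete answer. If $\sigma$ is ultimately periodic, its theory is decidable. Otherwise, its true sentences with an existential trajectory quantifier form a $\Sigma^1_1(\sigma)$-complete set. This covers the Thue–Morse word and all Sturmian words. In fact, on the aperiodic traces with a given stuttering bound, such sentences define exactly the $\Sigma^1_1$ properties, and twenty variables suffice. For next-free sentences, the dichotomy applies to every trace once its stuttering is removed. With the next operator, it can fail under unbounded stuttering. Finally, a set of stutter-free traces has an undecidable theory unless it is a bounded language of ultimately periodic traces.

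## 1 Introduction

HyperLTL [6] specifies relations between executions of a system by quantifying over traces and reading them in lockstep. Several extensions drop the lockstep requirement. Among them are HyperLTL with stuttering (HyperLTL$_S$), HyperLTL with contexts (HyperLTL$_C$) [2], and asynchronous HyperLTL (AHLTL) [1]. An AHLTL sentence first quantifies traces and then a *trajectory*, which schedules their progress. The trajectory is quantified existentially in the fragment E-AHLTL and universally in A-AHLTL.

Regaud and Zimmermann [14] proved that AHLTL model-checking is equivalent to truth in second-order arithmetic, even for a fixed transition system. They also proved that satisfiable sentences have countable models, and they attribute the higher complexity of model-checking to uncountability. This raises the question of how hard it is to evaluate sentences on small models. We study the extreme case:

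> For which traces $\sigma$ can one decide whether $\{\sigma\}$ satisfies a given AHLTL sentence?

For other logics, many interesting traces have a decidable theory. Every morphic word has a decidable monadic theory [5]. On a single trace, HyperLTL and HyperLTL$_S$ reduce to LTL, and HyperLTL$_C$ reduces to first-order logic with addition [3]. Hence all three are decidable on the Thue–Morse word [4].

One might expect AHLTL to behave similarly, since its lower bounds rely on traces designed for the purpose:

- Regaud and Zimmermann quantify over traces that encode sets and over auxiliary periodic traces. An alternating proposition $\dagger$ reveals which traces move.
- Bozzelli, Peron, and Sánchez [3] show that the existence of *some* single-trace model is $\Sigma^1_1$-hard, already with two variables. Their trace spells out a computation.
- For the closely related two-tape Büchi automata, Finkel [7] simulates a counter by padding the input and placing the word $A0A0^2A0^3\cdots$ on the second tape.

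An arbitrary fixed trace offers no such help. It acts as a read-only tape with several one-way heads, which cannot sense whether they coincide. If the trace repeats a letter, a formula does not even see whether a head has moved.

**Our Contribution.** We show that aperiodicity alone suffices. Eight one-way heads on *any* word that is not ultimately periodic can simulate any nondeterministic counter machine, and the simulation is the same for all such words. Consequently, one-way Büchi automata with nine heads accept every $\Sigma^1_1$ set of aperiodic words. So the head hierarchy, which is strict on finite words [18], collapses on aperiodic infinite words.

We then transfer this result to AHLTL without adding propositions. For traces with bounded stuttering, a counting argument replaces $\dagger$. We obtain an exact description of the definable properties of aperiodic traces with bounded stuttering. We also obtain a dichotomy: the A-AHLTL theory of a trace with bounded stuttering is either decidable or many-one equivalent to the hyperjump of the trace. An example shows that the bound on stuttering cannot be dropped. Finally, we extend the method to sets of stutter-free traces. Table 1 gives an overview.

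**Table 1.** Model-checking on a fixed model. Here, $\operatorname{red}(\sigma)$ is $\sigma$ with its stuttering removed, and a lasso is an ultimately periodic trace.

| Model | Logic | Complexity |
|---|---|---|
| Thue–Morse word | HyperLTL, HyperLTL$_S$, HyperLTL$_C$ | decidable [3, 4] |
| the transition system of [14] | AHLTL | equivalent to second-order arithmetic [14] |
| lasso | AHLTL | decidable (Thm. 3) |
| aperiodic $\sigma$ with bounded stuttering | E-AHLTL | $\Sigma^1_1(\sigma)$-complete (Thm. 3) |
| $\operatorname{red}(\sigma)$ a lasso | next-free AHLTL | decidable (Thm. 3) |
| $\operatorname{red}(\sigma)$ aperiodic | next-free E-AHLTL | $\Sigma^1_1(\operatorname{red}(\sigma))$-complete (Thm. 3) |
| $a\,b^2a^4b^8\cdots$ | AHLTL | decidable (Thm. 4) |
| set of stutter-free traces that is not bounded | E-AHLTL | at least first-order arithmetic (Thm. 6) |

Some ingredients are classical. We use Minsky's coding of counters by prime powers [11] and the repeated-factor argument of Morse and Hedlund [12]. Checking a computation by reading each configuration twice is standard for multi-head automata [16] and is also used in [3]. Smith [17] uses runs of matching letters under two heads to predict infinite words, but he counts with heads that sense coincidence. To our knowledge, the new ideas are to store a register as the length of such a run, which works in every aperiodic word, and to eliminate $\dagger$ by counting steps.

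## 2 Preliminaries

We fix a finite nonempty set $\mathrm{AP}$ of propositions and let $\Sigma=2^{\mathrm{AP}}$. A *trace* is a word in $\Sigma^\omega$. An infinite word is a *lasso* if it has the form $uv^\omega$, and *aperiodic* otherwise. A lasso has finitely many distinct suffixes. In an aperiodic word, suffixes starting at different positions are different.

A *block* of a word is a maximal interval on which the word is constant. Blocks are numbered from $0$. The *reduction* $\operatorname{red}(w)$ is obtained by shortening every finite block of $w$ to one letter. A word has *bounded stuttering* if, for some $m\in\mathbb N$, all its blocks have length at most $m$. It is *stutter-free* if this holds for $m=1$. For example, a trace on which some proposition $\dagger$ alternates is stutter-free.

### 2.1 Asynchronous HyperLTL

A sentence has the form $Q_1x_1\cdots Q_kx_k\,\mathsf E\psi$ or $Q_1x_1\cdots Q_kx_k\,\mathsf A\psi$. Here, $Q_j\in\{\exists,\forall\}$, and $\psi$ is built from atoms $p_{x_j}$ with $p\in\mathrm{AP}$ using Boolean connectives, $\mathbf X$, and $\mathbf U$. We assume that all the $x_j$ occur in $\psi$. In the formulas we construct, this can be ensured by adding tautologies.

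A *trajectory* is a sequence $t(0)t(1)\cdots$ of *nonempty* sets of these variables. The *pointer* of $x$ at time $\tau$ is
$$r_x(\tau)=|\{i<\tau\mid x\in t(i)\}|.$$
The *display* of $(\sigma_1,\dots,\sigma_k)$ under $t$ is the word $D\in(\Sigma^k)^\omega$ with
$$D(\tau)=\bigl(\sigma_1(r_{x_1}(\tau)),\dots,\sigma_k(r_{x_k}(\tau))\bigr).$$

We read $\psi$ as an LTL formula over $\Sigma^k$. A tuple of traces satisfies $\mathsf E\psi$ if some display satisfies $\psi$, and $\mathsf A\psi$ if all displays do. Trace quantifiers range over a nonempty set $\mathcal L$ of traces. This is the semantics of [14].

We write $\mathrm{Th}(\mathcal L)$ for the set of sentences satisfied by $\mathcal L$, and $\mathrm{Th}_{\mathsf E}(\mathcal L)$ and $\mathrm{Th}_{\mathsf A}(\mathcal L)$ for its two fragments. We abbreviate $\{\sigma\}$ by $\sigma$. On such a model all variables denote $\sigma$, so the trace quantifiers are irrelevant.

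We use three known facts about LTL on infinite words.

- **(F1)** A language definable in first-order logic over $(\mathbb N,<)$ with letter predicates is effectively LTL-definable [8, 9].
- **(F2)** If, in addition, membership of $w$ depends only on $\operatorname{red}(w)$, then the language is effectively definable without $\mathbf X$ [13].
- **(F3)** Suppose the nesting depth of $\mathbf X$ in $\psi$ is less than $N$. Then the truth of $\psi$ is preserved when finite blocks of length at least $N$ are changed to any other finite lengths that are at least $N$ [10].

**Remark 1.** In [3], trajectories must be fair, i.e., advance every variable infinitely often. Whenever one of the formulas constructed below is satisfied by a trajectory, it is satisfied by a fair one. Our definability results and lower bounds therefore hold for that semantics as well.

### 2.2 Automata and Complexity Classes

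A *$k$-tape automaton* over an alphabet $\Gamma$ has finitely many states, an initial state, a set $F$ of accepting states, and transitions $(q,h,a,q')$. Such a transition reads the next letter $a$ of tape $h$. The automaton *accepts* $(w_1,\dots,w_k)$ if some run from the initial state visits $F$ infinitely often and reads the entire word $w_h$ from tape $h$, for every $h$. On inputs $(w,\dots,w)$, it is a one-way Büchi automaton with $k$ heads.

By Kleene's normal form [15], a relation $R\subseteq(\Gamma^\omega)^d$ is $\Sigma^1_1$ if and only if there is a decidable predicate $P$ with
$$\bar u\in R\iff\exists f\in\mathbb N^{\mathbb N}\ \forall n\ P(\bar u{\restriction}n,\,f{\restriction}n),\tag{1}$$
where ${\restriction}n$ denotes prefixes of length $n$. In effectiveness claims, $R$ is given by a program for $P$. Relations may also have number arguments. The class $\Sigma^1_1$ contains the arithmetical relations and is effectively closed under conjunction and existential quantification.

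A set of numbers is $\Sigma^1_1(\sigma)$ if it equals $\{e\mid(e,\sigma)\in R\}$ for a $\Sigma^1_1$ relation $R$. The complements of these sets form $\Pi^1_1(\sigma)$. Completeness refers to computable many-one reductions. The hyperjump of $\sigma$ is $\Pi^1_1(\sigma)$-complete. For computable $\sigma$, the two classes are $\Sigma^1_1$ and $\Pi^1_1$.

## 3 Automata on Aperiodic Words

This section proves the result on which all our lower bounds rest.

**Theorem 1.** *From a $\Sigma^1_1$ relation $R\subseteq(\Gamma^\omega)^d$, one can compute an $(8+d)$-tape automaton that accepts*
$$(\underbrace{w,\dots,w}_{8},u_1,\dots,u_d)$$
*if and only if $w$ is aperiodic and $(u_1,\dots,u_d)\in R$.*

Two heads at positions $i$ and $j$ of $w$ will represent the number
$$\operatorname{lcp}_w(i,j)=\min\{n\mid w(i+n)\ne w(j+n)\}\in\mathbb N\cup\{\infty\}.$$
We say that $w$ *carries* a finite or infinite sequence $v_0,v_1,\dots$ of natural numbers if there are positions $i_s,j_s$ with
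$$\operatorname{lcp}_w(i_s,j_s)=v_s\qquad\text{and}\qquad\min(i_{s+1},j_{s+1})>\max(i_s,j_s)+v_s .$$

**Lemma 1.** *An aperiodic word carries every sequence. If $w$ is a lasso, then $\operatorname{lcp}_w$ takes only finitely many values.*

*Proof.* Let $w$ be aperiodic and let $p,v\in\mathbb N$. Some factor of length $v$ occurs at two positions $i<j$ beyond $p$. The suffixes at $i$ and $j$ differ, so $v'=\operatorname{lcp}_w(i,j)$ is finite, and $v'\ge v$. Then $\operatorname{lcp}_w(i+v'-v,\,j+v'-v)=v$. Thus every value occurs beyond every position, and the pairs can be chosen one after another.

The second claim holds because a lasso has finitely many suffixes. ∎

A *register machine* has a nondeterministic finite control, $d$ one-way inputs $u_1,\dots,u_d$, and one register with initial value $1$. Every transition carries one of the following instructions, where $p\geq1$ is a constant:

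- multiply the register by $p$;
- divide it by $p$, provided it is divisible by $p$;
- check that it is not divisible by $p$;
- consume the next letter of $u_j$, provided it equals a given letter $a$.

By storing counters $c_1,c_2,\dots$ as $2^{c_1}3^{c_2}\cdots$, these machines simulate nondeterministic counter machines, and hence Turing machines [11].

Two heads can read the value they represent by advancing to their first mismatch. This destroys the value. However, we need each value twice, once to compare it with its predecessor and once to compare it with its successor. We therefore keep two pairs of heads at the same positions. The key point is that after both pairs have read the value, they are *again* at the same positions, since they stop at the same mismatch.

**Lemma 2.** *From a register machine $M$, one can compute an $(8+d)$-tape automaton that works in phases $0,1,2,\dots$ and selects a transition of $M$ in each phase other than $0$. On input $(w,\dots,w,\bar u)$, the following hold.*

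1. *The transitions selected in the completed phases form a computation of $M$ on $\bar u$. All its register values are values of $\operatorname{lcp}_w$.*
2. *Every finite or infinite computation of $M$ on $\bar u$ whose sequence of register values is carried by $w$ arises in this way.*

*Each of the first eight heads moves in any two consecutive completed phases after phase $0$.*

*Proof.* Divide the eight heads into two *banks*, numbered $0$ and $1$. Each bank consists of a *front pair* and a *back pair*. A bank is *aligned* if both of its pairs are at the same positions $(i,j)$. Initially, both banks are aligned at $(0,0)$. We use two operations.

To *load* an aligned bank, the automaton repeats the following a nondeterministic number of times: it advances either the first heads of both pairs or the second heads of both pairs by one position. The bank remains aligned and can reach any $(i',j')$ with $i'\ge i$ and $j'\ge j$.

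To *scan* a pair, the automaton repeatedly reads one letter with each of its two heads, until it has read two different letters. A scan from $(i,j)$ terminates exactly if $v=\operatorname{lcp}_w(i,j)$ is finite. It then finds $v$ matches and ends at $(i+v+1,\,j+v+1)$.

By interleaving two scans with $v$ and $v'$ matches, the finite control can check that an instruction transforms $v$ into $v'$. For $v'=pv$, it requires $p$ matches of the second scan after each match of the first, and a mismatch of the second after the mismatch of the first. Division is symmetric. For the other instructions, it checks $v'=v$ and, if needed, counts the matches modulo $p$. If a check fails, the automaton blocks.

In phase $0$, the automaton loads bank $0$, scans its front pair, and checks that there is exactly one match. In phase $s+1$, with $b=s\bmod2$, it does the following.

1. It selects a transition leaving the current state of $M$.
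2. It loads bank $1-b$.
3. It scans the back pair of bank $b$ and the front pair of bank $1-b$. It checks that the selected instruction transforms the first value into the second.
4. If the instruction consumes a letter of $u_j$, it reads that letter from tape $8+j$.

So the register values $v_0,v_1,\dots$ are scanned as follows.

| Phase | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| bank 0, front | $v_0$ | | $v_2$ | | $v_4$ |
| bank 0, back | | $v_0$ | | $v_2$ | |
| bank 1, front | | $v_1$ | | $v_3$ | |
| bank 1, back | | | $v_1$ | | $v_3$ |

Let $v_s$ be the value scanned by a front pair in phase $s$, and let $b=s\bmod 2$. We claim that the following holds after phase $s$:

- bank $1-b$ is aligned;
- the back pair of bank $b$ is at some $(i_s,j_s)$ with $\operatorname{lcp}_w(i_s,j_s)=v_s$;
- the front pair of bank $b$ is at $(i_s+v_s+1,\,j_s+v_s+1)$.

This is clear for $s=0$. In phase $s+1$, the back pair of bank $b$ finds exactly $v_s$ matches and ends at the positions of its front pair. Hence bank $b$ is aligned again. Bank $1-b$ is aligned after loading, and then only its front pair moves. This proves the claim. In particular, phase $s+1$ checks that its instruction transforms $v_s$ into $v_{s+1}$, which gives Item 1.

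For Item 2, take pairs $(i_s,j_s)$ witnessing that $w$ carries the register values. The bank loaded in phase $s$ starts at $(0,0)$ if $s\le1$, and at $(i_{s-2}+v_{s-2}+1,\,j_{s-2}+v_{s-2}+1)$ otherwise. So it can be loaded to $(i_s,j_s)$, and all checks succeed.

The last statement holds because two consecutive phases scan all four pairs. ∎

*Proof of Theorem 1.* Let $P$ be as in (1). We build a register machine $M$ that works in stages $n=0,1,2,\dots$ and keeps $n$, $\bar u{\restriction}n$, and $f{\restriction}n$ in its counters. In stage $n$, it evaluates $P$ and blocks if the result is negative. Otherwise, it passes once through an accepting state, reads one more letter of each input, and guesses $f(n)$ with a nondeterministic loop.

Then $\bar u\in R$ if and only if some computation visits accepting states infinitely often. Every such computation reads all inputs entirely and has unbounded register values.

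Apply Lemma 2. Let the automaton visit $F$ precisely when it completes a phase whose transition enters an accepting state of $M$. In particular, a run that stays in one phase forever is rejecting.

If the automaton accepts, then Item 1 shows that $\bar u\in R$ and that $\operatorname{lcp}_w$ takes infinitely many values. By Lemma 1, $w$ is aperiodic. Conversely, if $w$ is aperiodic and $\bar u\in R$, then Lemma 1 and Item 2 yield a run that visits $F$ infinitely often and reads all tapes entirely. ∎

## 4 Expressiveness

We now turn to the trace properties that AHLTL can define.

**Theorem 2.** *The relation "$\sigma\models\varphi$" between traces and E-AHLTL sentences is $\Sigma^1_1$. Conversely, from a $\Sigma^1_1$ set $S\subseteq\Sigma^\omega$ and a number $m\geq 1$, one can compute*

1. *a next-free E-AHLTL sentence with ten variables that holds on $\sigma$ if and only if $\operatorname{red}(\sigma)$ is aperiodic and belongs to $S$, and*
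2. *an E-AHLTL sentence with twenty variables that holds on $\sigma$ if and only if $\sigma$ is aperiodic, belongs to $S$, and has only blocks of length at most $m$.*

To prove this, we translate automata into formulas. The traces have no room for the states of a run, so we record the run in the trajectory.

**Lemma 3.** *From a $k$-tape automaton $\mathcal A$ over $\Sigma$, one can compute a next-free formula $\psi$ with variables $x_0,\dots,x_k$ and the following property. A tuple $(\sigma_0,\dots,\sigma_k)$ satisfies $\mathsf E\psi$ if and only if no $\sigma_h$ is eventually constant and $\mathcal A$ accepts $(\operatorname{red}(\sigma_1),\dots,\operatorname{red}(\sigma_k))$.*

*Proof.* Number the transitions $\delta_1,\delta_2,\dots$. In a word over $\Sigma^{k+1}$, an *$h$-move* is a step in which component $h$ changes and no other component does. The move *reads* the letter that component $h$ had before the step. A *round* for $\delta_r=(q,h,a,q')$ consists of $r$ many $0$-moves, followed by an $h$-move reading $a$.

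Let $W$ contain the words whose steps form a sequence of rounds, such that the corresponding transitions form a run from the initial state that visits $F$ and uses every tape infinitely often. Rounds have bounded length and end exactly at the $h$-moves with $h\geq1$. Hence $W$ is first-order definable.

The set $\{D\mid\operatorname{red}(D)\in W\}$ is first-order definable too: require infinitely many blocks and relativize all quantifiers to the first positions of blocks. By (F1) and (F2), a next-free formula $\psi$ defines it.

If a display satisfies $\psi$, then every component changes infinitely often, and the $h$-moves read $\operatorname{red}(\sigma_h)$. So the rounds describe an accepting run. Conversely, given an accepting run, we realize each $h$-move of its rounds by advancing $x_h$ alone until it enters its next block. ∎

Lemma 3 does not help with the Thue–Morse word, whose reduction is $(ab)^\omega$. All the information in this word lies in its block lengths. A formula can certify that a block is short by leaving it quickly. But a block that appears long may simply belong to a variable that was not scheduled.

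We overcome this by checking upper bounds on all block lengths. Since *some* variable advances in every step, these bounds will turn out to be tight.

Fix $m$ and let $\mathcal B=\{c^n\mid c\in\Sigma,\ 1\le n\le m\}$. For a trace $\sigma$ with blocks $B_0,B_1,\ldots\in\mathcal B$, define
$$\gamma(\sigma)=(B_2,B_3)(B_4,B_5)\cdots\in(\mathcal B^2)^\omega .$$

**Lemma 4.** *Let $C_0,C_1\in\mathcal B$ have different letters, and let $\mathcal A$ be a $k$-tape automaton over $\mathcal B^2$. One can compute a formula $\psi$ with $2k+2$ variables and the following property. For every trace $\sigma$, the tuple $(\sigma,\dots,\sigma)$ satisfies $\mathsf E\psi$ if and only if all blocks of $\sigma$ are in $\mathcal B$, the first two are $C_0$ and $C_1$, and $\mathcal A$ accepts $(\gamma(\sigma),\dots,\gamma(\sigma))$.*

*Proof.* We use variables $x_h,y_h$ for $0\le h\le k$. Write $C_0=cC_0'$ with $c\in\Sigma$.

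A *script* is an infinite sequence of entries $(z,a)$, where $z$ is a variable and $a\in\Sigma$. It describes a word $D$ as follows. We have $D(0)=(c,\dots,c)$, and each entry $(z,a)$ produces the next letter of $D$ by setting component $z$ to $a$. The trace *claimed* for $z$ is $c$ followed by the letters of the entries of $z$. For a finite word $u$, let $[z:u]$ denote the entries $(z,u(0))(z,u(1))\cdots$.

A script is *valid* if it has the following form. It begins with the opening
$$[y_0:C_0'C_1]\cdots[y_k:C_0'C_1]\ [x_0:C_0']\cdots[x_k:C_0'].$$
The rest is a sequence of moves. In this proof, an *$h$-move reading* $(B',B'')\in\mathcal B^2$ is
$$[x_h:BB']\ [y_h:B'B''],$$
where $B$ is the last block claimed so far for $y_h$, and the letter of $B'$ differs from those of $B$ and $B''$. As in Lemma 3, the moves must form the rounds of a run of $\mathcal A$ from the initial state that visits $F$ and uses every tape infinitely often.

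A valid script claims the same trace $\rho_h$ for $x_h$ and $y_h$. The blocks of $\rho_h$ are in $\mathcal B$, the first two are $C_0$ and $C_1$, and the $h$-moves read $\gamma(\rho_h)$.

*Definability.* The opening determines a fixed prefix of $D$. After the opening, an entry that starts a block changes the component of its variable. Every other entry changes nothing and belongs to the same variable as the preceding entry. So the script can be recovered from $D$ by a first-order formula.

Validity of the recovered script is first-order as well. A move consists of four blocks, belonging to $x_h,x_h,y_h,y_h$ in this order. Thus moves and rounds have bounded length and locally recognizable boundaries. The remaining conditions compare consecutive rounds, compare an $h$-move with the previous $h$-move, or require something to occur infinitely often. By (F1), some formula $\psi$ defines the words described by valid scripts.

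*Completeness.* Suppose $\sigma$ has the stated properties. Take a valid script with $\rho_h=\sigma$ for all $h$. The trajectory that advances, in each step, just the variable of the current entry displays the word described by this script.

*Soundness.* Suppose a trajectory on $(\sigma,\dots,\sigma)$ displays the word $D$ of a valid script. It suffices to prove that $\rho_h=\sigma$ for all $h$.

Let $z\in\{x_h,y_h\}$. Besides its true pointer $r_z(\tau)$, consider its claimed pointer $\hat r_z(\tau)$, which is the number of entries of $z$ among the first $\tau$ entries. Component $z$ of $D(\tau)$ equals both $\sigma(r_z(\tau))$ and $\rho_h(\hat r_z(\tau))$.

Each of the two pointers enters the next block of its trace exactly when this component changes. So they always lie in blocks with the same number $b_z(\tau)$, and $b_z(\tau)$ tends to infinity. In particular, $\sigma$ and $\rho_h$ have the same reduction. Let $n_i$ and $n_{h,i}$ be the lengths of their respective blocks with number $i$.

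We first show that
$$n_i\le n_{h,i}\qquad\text{for all }h,i.\tag{2}$$
Every component of $D$ shows block $i$ for at least $n_i$ time points, because the true pointer visits all positions of that block. So it is enough to find a component that shows block $i$ for exactly $n_{h,i}$ time points. For odd $i$, component $x_h$ does so, since its entries for block $i$ are followed immediately by those for block $i+1$. For even $i\ge2$, the same holds for $y_h$. For $i=0$, component $y_0$ does so, by the start of the opening. This proves (2).

Now let $\tau$ be a time at which a move ends. Every claimed pointer is then at the last position of a block. By (2), for $z\in\{x_h,y_h\}$,
$$r_z(\tau)\ \le\ \Bigl(\sum_{i\le b_z(\tau)}n_i\Bigr)-1\ \le\ \Bigl(\sum_{i\le b_z(\tau)}n_{h,i}\Bigr)-1\ =\ \hat r_z(\tau).\tag{3}$$
Each step of the trajectory advances at least one true pointer, whereas each entry advances exactly one claimed pointer. Hence
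$$\sum_z r_z(\tau)\ \ge\ \tau\ =\ \sum_z\hat r_z(\tau).$$
So all inequalities in (3) are equalities. Together with (2), this gives $n_i=n_{h,i}$ for all $i\le b_z(\tau)$. Letting $\tau$ grow, we obtain $\rho_h=\sigma$. ∎

*Proof of Theorem 2.* For the upper bound, existentially quantify a trajectory and a table with the truth values of all subformulas at all times, as in [14]. Correctness of the table is an arithmetical condition, uniformly in $\varphi$ and $\sigma$.

For Item 1, apply Theorem 1 to $S$ with $d=1$. Then apply Lemma 3 to the resulting nine-tape automaton.

For Item 2, fix $C_0,C_1\in\mathcal B$ with different letters. Consider the words $\gamma(\sigma)$ such that $\sigma\in S$, all blocks of $\sigma$ are in $\mathcal B$, and the first two are $C_0$ and $C_1$. They form a $\Sigma^1_1$ set. Theorem 1 and Lemma 4 turn it into a formula with twenty variables. Take the disjunction of these formulas over all $C_0,C_1$, using the same variables in each disjunct.

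Since $C_0$, $C_1$, and $\gamma(\sigma)$ determine $\sigma$, it remains to check that $\gamma(\sigma)$ is a lasso exactly if $\sigma$ is. If $\gamma(\sigma)$ is a lasso, then clearly so is $\sigma$. If $\sigma$ is a lasso, then two of its suffixes starting at the blocks $B_2,B_4,\dots$ coincide. Hence two suffixes of $\gamma(\sigma)$ coincide. ∎

## 5 Model-Checking

We can now answer the question from the introduction for traces with bounded stuttering, and for all traces in the next-free case.

**Theorem 3.** *Let $\sigma$ be a trace.*

1. *If $\sigma$ is a lasso, then $\mathrm{Th}(\sigma)$ is decidable.*
2. *If $\sigma$ is aperiodic and has bounded stuttering, then $\mathrm{Th}_{\mathsf E}(\sigma)$ is $\Sigma^1_1(\sigma)$-complete and $\mathrm{Th}_{\mathsf A}(\sigma)$ is $\Pi^1_1(\sigma)$-complete. Twenty variables suffice for hardness.*
3. *The next-free part of $\mathrm{Th}(\sigma)$ is decidable if $\operatorname{red}(\sigma)$ is a lasso. Otherwise, the next-free part of $\mathrm{Th}_{\mathsf E}(\sigma)$ is $\Sigma^1_1(\operatorname{red}(\sigma))$-complete. Ten variables suffice for hardness.*

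*Proof.* For Item 1, let $\sigma=uv^\omega$ and identify positions $i$ and $i+|v|$ for $i\ge|u|$. Finitely many tuples of pointers remain. So the displays are the traces of a computable finite transition system, and the problem reduces to LTL model-checking.

In Item 2, the upper bound is part of Theorem 2. For the lower bound, let $m$ bound the block lengths of $\sigma$ and let $R\subseteq\mathbb N\times\Sigma^\omega$ be $\Sigma^1_1$. Given $e$, compute the sentence $\varphi_e$ of Theorem 2(2) for the set $\{\rho\mid(e,\rho)\in R\}$. Then $\sigma\models\varphi_e$ if and only if $(e,\sigma)\in R$. The claim about $\mathrm{Th}_{\mathsf A}(\sigma)$ follows because $\mathsf A\psi$ is the negation of $\mathsf E\neg\psi$.

For Item 3, eventually constant traces are covered by Item 1. For any other $\sigma$, we show that the displays over $\operatorname{red}(\sigma)$ are exactly the reductions of the displays over $\sigma$. Given a trajectory on $\sigma$, keep only the advances that enter a new block, and delete the steps that become empty. Infinitely many steps remain, as some pointer tends to infinity. Conversely, given a trajectory on $\operatorname{red}(\sigma)$, precede each step by steps that bring the advancing variables to the ends of their blocks in $\sigma$.

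By (F3) with $N=1$, the traces $\sigma$ and $\operatorname{red}(\sigma)$ therefore satisfy the same next-free sentences. If $\operatorname{red}(\sigma)$ is a lasso, apply Item 1. Otherwise, argue as for Item 2, using Theorem 2(1). ∎

The Thue–Morse word and all Sturmian words are aperiodic and have bounded stuttering, so Item 2 applies to them, with a single proposition. In particular, the E-AHLTL theories of the Thue–Morse word and the Fibonacci word are $\Sigma^1_1$-complete.

The bound on stuttering in Item 2 cannot be omitted.

**Theorem 4.** *Let $a\ne b$ be letters. The aperiodic trace $\sigma^*=a\,b^2a^4b^8\cdots$ has a decidable theory.*

*Proof.* Let $\psi$ have $k$ variables and $\mathbf X$-depth less than $N$. Choose $\ell\ge1$ with $2^\ell\ge N(k\ell+1)$. Let $\mathcal C$ consist of the traces with reduction $(ab)^\omega$ in which block $i$ has length exactly $2^i$ for $i<\ell$, and length at least $2^\ell$ for $i\ge\ell$. We call these blocks *short* and *long*, respectively.

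We show that all traces in $\mathcal C$ agree on $\mathsf E\psi$. As $\mathcal C$ contains $\sigma^*$ and a lasso computable from $\psi$, Theorem 3(1) then decides $\mathsf E\psi$ on $\sigma^*$. Sentences with $\mathsf A$ are handled by negation.

Let $\sigma,\sigma'\in\mathcal C$, and let $D$ be the display of $(\sigma,\dots,\sigma)$ under a trajectory $t$. All blocks of $D$ are finite, as some pointer tends to infinity. A *pause* is a block of $D$ of length at least $N$. A *stay* is the time interval that a variable spends in one block of $\sigma$. An advance of a variable is *inner* if it does not leave the current block.

Every finite stay in a long block contains a pause. Indeed, during its first $2^\ell$ time points, each variable enters at most $\ell-1$ short blocks and at most one long block. So $D$ changes at most $k\ell$ times there, and it is constant for at least $2^\ell/(k\ell+1)\ge N$ consecutive time points.

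We regard $D$ as a word whose steps are annotated by the sets $t(\tau)$, and edit it as follows.

1. Shorten every pause to length $N$ by deleting steps inside it.
2. Remove all inner advances in long blocks from the annotations.
3. If the annotation of a step has become empty, then some variable is in a long block at that step. Assign the step, as an inner advance, to a variable that most recently entered a long block.

Consider a stay in a long block. It receives inner advances only until the next time that some variable enters a long block. In this period the word changes at most $k\ell$ times, and all its blocks now have length at most $N$. So the stay receives at most $(k\ell+1)(N-1)<2^\ell$ inner advances.

A stay in a short block gains no inner advances. It loses some only if it contains a pause.

Let $n_i'$ be the length of block $i$ of $\sigma'$. We have shown that every stay in block $i$ now has at most $n_i'-1$ inner advances, and that every finite stay with fewer contains a pause. For each such finite stay, insert the missing advances as additional steps into one of its pauses. A pause lies in only $k$ stays, so it remains finite.

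The annotations now form a trajectory, and the edited word is its display on $(\sigma',\dots,\sigma')$. This word differs from $D$ only in the lengths of the pauses, which are still at least $N$. By (F3), it satisfies $\psi$ if $D$ does. ∎

**Remark 2.** Adding a fresh alternating proposition $\dagger$ to $\sigma^*$ gives a computable, aperiodic, stutter-free trace. So this one proposition turns a decidable E-AHLTL theory into a $\Sigma^1_1$-complete one.

## 6 Sets of Traces

We finish with arbitrary sets of stutter-free traces. Every formula $\mathsf E\psi$ defines a $\Sigma^1_1$ relation on traces. If the model contains a single aperiodic trace, then sentences can conversely use every such relation.

**Theorem 5.** *From a $\Sigma^1_1$ relation $R\subseteq(\Sigma^\omega)^d$ and quantifiers $Q_1,\dots,Q_d$, one can compute an E-AHLTL sentence $\varphi$ with $d+9$ variables and the following property. For every set $\mathcal L$ of stutter-free traces that contains an aperiodic trace,*
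$$\mathcal L\models\varphi\iff Q_1\sigma_1\in\mathcal L\ \cdots\ Q_d\sigma_d\in\mathcal L:\ (\sigma_1,\dots,\sigma_d)\in R .$$
*In particular, $\mathrm{Th}_{\mathsf E}(\mathcal L)$ is $\Sigma^1_1$-hard for every such $\mathcal L$.*

*Proof.* Let $\mathcal A$ be any $(8+d)$-tape automaton, and let $\psi$ be its formula from Lemma 3, with variables $x_0,\dots,x_{8+d}$. Let $\psi_{\ne}$ state that every component changes in every step, and that two of $x_1,\dots,x_8$ eventually show different letters.

On stutter-free traces, the first requirement selects the lockstep trajectory. So $\mathsf E\psi_{\ne}$ holds exactly if $x_1,\dots,x_8$ do not all denote the same trace. Hence, on every nonempty set $\mathcal L$ of stutter-free traces, the sentence
$$Q_1x_9\cdots Q_dx_{8+d}\ \exists x_1\,\forall x_2\cdots\forall x_8\,\forall x_0\ \mathsf E(\psi_{\ne}\lor\psi)$$
expresses
$$Q_1\sigma_1\in\mathcal L\cdots Q_d\sigma_d\in\mathcal L\ \exists w\in\mathcal L:\ \mathcal A\text{ accepts }(w,\dots,w,\sigma_1,\dots,\sigma_d).\tag{4}$$
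Taking $\mathcal A$ from Theorem 1 proves the equivalence.

For hardness, let $H\subseteq\mathbb N$ be $\Sigma^1_1$. Given $e$, apply the equivalence to the relation that contains all traces if $e\in H$ and is empty otherwise. This relation is $\Sigma^1_1$ uniformly in $e$. ∎

For the set of all traces over $\{p,\dagger\}$ on which $\dagger$ alternates, Theorem 5 recovers the hardness for second-order arithmetic proved in [14]. The trace quantifiers act as set quantifiers, and $R$ is the arithmetical matrix.

The simulation also applies to most sets of lassos. A set of traces is *bounded* if it is contained in a finite union of sets of the form $v_1^*\cdots v_r^*v^\omega$, where $v_1,\dots,v_r,v$ are finite words.

**Theorem 6.** *If a set $\mathcal L$ of stutter-free traces is not bounded, then truth in first-order arithmetic many-one reduces to $\mathrm{Th}_{\mathsf E}(\mathcal L)$.*

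*Proof.* Truth in first-order arithmetic is $\Sigma^1_1$. By Theorem 5, we may therefore assume that $\mathcal L$ consists of lassos. As it is not bounded, it is then infinite.

We first show that every finite sequence of numbers is carried by some trace in $\mathcal L$. Suppose this fails for a sequence of length $s$ whose entries are at most $n$, where $n\geq1$. Call a word *branching* if it has factors $za$ and $zb$ with $|z|=n$ and letters $a\ne b$. As in Lemma 1, these two occurrences provide every value up to $n$. So no trace in $\mathcal L$ has $s$ disjoint branching factors.

By repeatedly cutting off a shortest branching prefix, we can thus write each trace in $\mathcal L$ as
$$p_1a_1\cdots p_ra_r\,\rho ,$$
where $r<s$, the $a_i$ are letters, and neither the $p_i$ nor the infinite word $\rho$ is branching.

In a word that is not branching, a factor of length $n$ determines the next letter. If the word has length at least $|\Sigma|^n+n$, then two of its first $|\Sigma|^n+1$ factors of length $n$ coincide. So each $p_i$ is a prefix of a lasso $uv^\omega$ with $|uv|\le|\Sigma|^n+n$, and $\rho$ is such a lasso. There are only finitely many of these lassos. Hence $\mathcal L$ is bounded, a contradiction.

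Now consider a prenex arithmetical sentence $Q_1n_1\cdots Q_dn_d\,P(\bar n)$ with quantifier-free $P$. Let $K$ be the set of lengths of longest common prefixes of two distinct traces in $\mathcal L$. Since $\mathcal L$ is infinite, so is $K$, by the pigeonhole principle. The sentence is equivalent to
$$Q_1N_1\in K\cdots Q_dN_d\in K\ \ \underbrace{Q_1n_1\le N_1\cdots Q_dn_d\le N_d\ P(\bar n)}_{P'(\bar N)}.\tag{5}$$
To see this, note that $P'$ is increasing in $N_d$ if $Q_d=\exists$, and decreasing if $Q_d=\forall$. So the quantifier over $N_d$ returns the truth value of $P'$ for all sufficiently large $N_d$. Only finitely many tuples $(n_1,\dots,n_{d-1})$ are involved, so this value is obtained by removing the bound on $n_d$. Repeat the argument for $d-1,\dots,1$.

Let $M$ be a register machine with inputs $\sigma_1,\sigma_1',\dots,\sigma_d,\sigma_d'$. It searches for the first position $N_j$ at which $\sigma_j$ and $\sigma_j'$ differ, for each $j$. It enters a final state exactly if all searches succeed and the decidable condition $P'(\bar N)$ holds.

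Let $\mathcal A$ nondeterministically choose between two behaviors.

- It simulates $M$ as in Lemma 2. Once $M$ reaches its final state, it enters an accepting sink that reads the rest of all tapes.
- It reads all tapes in lockstep. It accepts if there is a $j$ with $\sigma_j=\sigma_j'$ and the least such $j$ has $Q_j=\forall$. This is an $\omega$-regular condition.

By Lemma 2 and the first part of the proof, the first behavior succeeds for some $w\in\mathcal L$ exactly if $M$ can reach its final state.

Now apply (4) with the prefix $Q_1\sigma_1Q_1\sigma_1'\cdots Q_d\sigma_dQ_d\sigma_d'$. If some pair consists of equal traces, then the matrix is true exactly if the first such pair is universally quantified. So the quantifiers are effectively restricted to pairs of distinct traces, and the sentence holds in $\mathcal L$ if and only if (5) is true. ∎

## 7 Conclusion

High undecidability of AHLTL needs neither many traces nor specially designed ones. A trace with bounded stuttering has a decidable theory exactly if it is a lasso. For every other such trace, the A-AHLTL theory is equivalent to its hyperjump. The same dichotomy holds for next-free sentences on all traces, with the reduction in place of the trace. Among sets of stutter-free traces, only bounded ones can have a decidable theory.

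Two questions remain open. First, for sentences with $\mathbf X$, we have not classified the aperiodic traces that have unbounded stuttering and whose reduction is a lasso. Theorem 4 shows that this class contains a trace with a decidable theory. Second, we do not know the least number of variables needed for hardness. With one variable, AHLTL on a single trace is LTL, which is decidable on the Thue–Morse word. We do not know whether this remains true with two variables.

## References

1. J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. *CAV*, 2021. arXiv:2104.14025.
2. L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. *LICS*, 2021.
3. L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. *CONCUR*, 2022. arXiv:2207.02956.
4. V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and $p$-recognizable sets of integers. *Bull. Belg. Math. Soc.* 1, 1994.
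5. O. Carton, W. Thomas. The monadic theory of morphic infinite words and generalizations. *Inf. Comput.* 176, 2002.
6. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. *POST*, 2014.
7. O. Finkel. On the accepting power of 2-tape Büchi automata. *STACS*, 2006. arXiv:0712.0165.
8. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. *POPL*, 1980.
9. H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
10. A. Kučera, J. Strejček. The stuttering principle revisited. *Acta Informatica* 41, 2005.
11. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. M. Morse, G. A. Hedlund. Symbolic dynamics. *Amer. J. Math.* 60, 1938.
13. D. Peled, T. Wilke. Stutter-invariant temporal properties are expressible without the next-time operator. *Inf. Process. Lett.* 63, 1997.
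14. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.
15. H. Rogers. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.
16. A. L. Rosenberg. On multi-head finite automata. *IBM J. Res. Dev.* 10, 1966.
17. T. Smith. Prediction of infinite words with automata. *CSR*, 2016. arXiv:1603.02597.
18. A. C. Yao, R. L. Rivest. $k+1$ heads are better than $k$. *J. ACM* 25, 1978.
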